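\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\spann}{\operatorname{span}}
\newcommand{\s}{\mathfrak s}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Infinite geodesics in Carnot groups,\\ and optimality in the $(2,3,5,8)$-problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider unit speed curves in an arbitrary sub-Riemannian Carnot group that minimize length on a half-line or on the whole line. We prove that the control of such a curve differs from a constant unit vector by a square integrable function. In particular, the curve has a unique blowdown, and this blowdown is straight. No assumption is made on rank, step, smoothness or normality. Examples of rank 3 show that the exponent 2 cannot be lowered for all Carnot groups at once.

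We apply this theorem to the free Carnot group with the growth vector $(2,3,5,8)$, whose geodesic flow is not integrable, and list all geodesics that are optimal from some moment on. They are the lifts of straight lines and of an explicit family of separatrices. As a consequence, in this group every non-straight abnormal geodesic has finite cut time, and so does every non-straight normal geodesic whose co-adjoint orbit is 4-dimensional.
\end{abstract}

\section{Introduction}\label{sec:intro}

This work is about geodesics that never lose optimality. The question can be posed in three forms. The first two are equivalent, and the third is the special case from which we started.

\bigskip
{\em (1) Metric statement.}
Let $G$ be a Carnot group with a left-invariant sub-Riemannian distance $d$, and let $I=[0,\infty)$ or $I=\R$. Describe the maps $q:I\to G$ such that
$$
d(q(t),q(t'))=|t-t'|,\qquad t,t'\in I.
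$$
We call them {\em infinite geodesics}: {\em rays} if $I=[0,\infty)$, and {\em metric lines} if $I=\R$.

\bigskip
{\em (2) Optimal control statement.}
Let $X_1,\dots,X_k$ be a left-invariant orthonormal frame of the distribution. Describe the measurable controls $u:I\to\R^k$, $|u|\equiv 1$, for which every finite arc of a solution of
$$
\dot q=u_1X_1(q)+\dots+u_kX_k(q)
$$
is a length minimizer. Constant controls have this property. We call their trajectories {\em straight}.

\bigskip
{\em (3) Geometric statement, for the growth vector $(2,3,5,8)$.}
Close an arc of a plane curve by its chord, and record the algebraic area and the moments of orders one and two of the enclosed domain. Which curves of infinite length have the property that each of their arcs is shortest among the arcs with the same endpoints and the same six numbers?

\bigskip
The following facts explain the interest of the question and show what is known.
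\begin{itemize}
\item
Sachkov~\cite{sachkov} introduced the $(2,3,5,8)$-problem. He found that its abnormal trajectories project to conics and asked about their optimality. He also conjectured that the normal flow is not integrable, which was proved in~\cite{lok_sach}. The abnormal extremals were studied further in~\cite{sach_sach}. In this problem optimality has to be decided without formulas for the normal geodesics.
\item
In step 2 all infinite geodesics are straight~\cite{hakavuori}. From step 3 on there are others. They have been found in groups with integrable flows: the Engel and Cartan groups~\cite{engel,cartan}, jet spaces~\cite{bm,bd_jet} and Engel-type groups~\cite{bd_engel}. Necessary conditions for normal trajectories in semidirect products of Abelian groups are given in~\cite{blp}. Bravo-Doddoli~\cite{bd_jet,bd_engel} proposed a conjectural description of metric lines as the geodesics whose control has one and the same limit at $\pm\infty$.
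\item
Tangent curves to minimizers of a sub-Riemannian manifold are infinite geodesics of its nilpotent approximation~\cite{mpv}. So infinite geodesics are the models for singularities of minimizers. Non-smooth minimizers exist already in Carnot groups~\cite{cln}.
\item
The closest general result is due to Hakavuori and Le Donne~\cite{hl_blow}. They proved that in a sub-Riemannian Carnot group of rank at least 2 the horizontal projection of a metric line stays at bounded distance from a hyperplane. Hence every blowdown lies in a subgroup of lower rank, and sufficiently many {\em iterated} blowdowns give a straight line. This leaves open whether a single blowdown is straight, and whether it is unique.
\end{itemize}

Our main result, Theorem~\ref{th:main}, says that for every infinite geodesic in every sub-Riemannian Carnot group there is a unit vector $v$ such that
\begin{equation}\label{L2}
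\int_I|u(t)-v|^2\,dt<\infty .
\end{equation}
Equivalently, the horizontal projection of each arc is longer than its chord by at most a constant. This answers both questions on blowdowns. For a metric line the same $v$ serves at both ends, so the necessity part of Bravo-Doddoli's description holds with the limit replaced by condition~\eqref{L2}. The sufficiency part fails, see Lemma~\ref{lem:cubic}. We know of no earlier result that gives~\eqref{L2}, or straightness of blowdowns, in arbitrary rank and step.

The proof borrows two tools. One is the correction of an endpoint, layer by layer, by inserting short curves. It is due to Leonardi and Monti~\cite{leo_monti} and Hakavuori and Le Donne~\cite{hl_corner,hl_blow}. The other is Burago's halving argument for periodic metrics~\cite{burago}. The new point is to use both inside a {\em smallest} subgroup that stays at bounded distance from the geodesic. This subgroup need not be horizontal or invariant under dilations, and its minimality is used twice.

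The paper is organized as follows.

In Sec.~\ref{sec:main} we state the main theorem and derive its first consequences.

In Sec.~\ref{sec:proof} we prove it.

In Sec.~\ref{sec:jet} we construct rays in jet groups and show that the exponent in~\eqref{L2} is sharp.

In Sec.~\ref{sec:2358} we classify the geodesics of the $(2,3,5,8)$-problem that are optimal on some half-line.

Sec.~\ref{sec:concl} lists what remains open.

\section{Infinite geodesics in Carnot groups}\label{sec:main}

\subsection{Notation}

Let $G$ be a Carnot group with the Lie algebra $L=L_1\oplus\dots\oplus L_r$. We write $\xi=\xi_1+\dots+\xi_r$ for the decomposition of $\xi\in L$. Fix a norm $|\cdot|$ on $L_1$. The sub-Riemannian case is that of a Euclidean norm, but in Theorem~\ref{th:main} and Sec.~\ref{sec:proof} any norm is allowed.

Let $d$ be the left-invariant Carnot--Carath\'eodory distance, and put $\rho(g)=d(\Id,g)$. The distance $d$ induces the manifold topology, closed balls are compact, and any two points are joined by a minimizer. The dilations $\delta_T(\exp\xi)=\exp\sum T^j\xi_j$ multiply $d$ by $T$.

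The horizontal projection $x:G\to L_1$, $x(\exp\xi)=\xi_1$, is a 1-Lipschitz homomorphism, and $\rho(\exp\xi_1)=|\xi_1|$. For a horizontal curve $q(t)$ we write $x(t)=x(q(t))$. Its control is $u=\dot x$.

\subsection{The main theorem}

\begin{theorem}\label{th:main}
Let $q:I\to G$ be an infinite geodesic in a Carnot group with an arbitrary norm on $L_1$. Then there is a linear functional $\theta$ on $L_1$ of norm $1$ such that
\begin{equation}\label{excess}
\int_I\bigl(1-\theta(u(t))\bigr)\,dt<\infty .
\end{equation}
If the norm is Euclidean, then~\eqref{L2} holds for a unique unit vector $v\in L_1$.
\end{theorem}

The last statement follows from the first. Indeed, $\theta=\langle v,\cdot\rangle$ for a unit vector $v$, and $|u-v|^2=2(1-\theta(u))$. Uniqueness holds because $I$ has infinite measure.

\begin{corollary}\label{cor:blow}
Let $q$ be an infinite geodesic in a sub-Riemannian Carnot group, $q(0)=\Id$. Then:
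\begin{itemize}
\item[$(1)$] there is $C$ such that $|x(t')-x(t)|\ge|t'-t|-C$ for all $t,t'\in I$;
\item[$(2)$] $x(t)=tv+o(|t|^{1/2})$ as $|t|\to\infty$;
\item[$(3)$] the curves $t\mapsto\delta_{1/T}\,q(Tt)$ converge to $t\mapsto\exp(tv)$ as $T\to\infty$, locally uniformly on $I$.
\end{itemize}
\end{corollary}

\begin{proof}
In (1) take for $C$ the integral~\eqref{excess}. For (2), note that for $t>t_0\ge0$
$$
\Bigl|\int_{t_0}^t(u-v)\Bigr|\le t^{1/2}\|u-v\|_{L^2[t_0,\infty)},
$$
and take $t_0$ large. Negative times are treated in the same way. In (3) the rescaled curves have the controls $u(Tt)$, and $\|u(T\,\cdot)-v\|_{L^2}=T^{-1/2}\|u-v\|_{L^2}\to0$.
\end{proof}

The grading and the group structure can be dropped.

\begin{corollary}\label{cor:nilp}
Let complete smooth vector fields $Y_1,\dots,Y_k$ on a manifold generate a nilpotent Lie algebra. Let $u:I\to\R^k$ be a control of Euclidean norm $1$. Suppose that each finite arc of some solution of $\dot q=\sum u_iY_i(q)$ minimizes $\int|u|\,dt$ among trajectories with the same endpoints. Then~\eqref{L2} holds for some unit vector $v$.
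\end{corollary}

\begin{proof}
By Palais' theorem~\cite{palais}, a finite-dimensional Lie algebra generated by complete vector fields integrates to an action of its simply connected group. So a free Carnot group of rank $k$ acts on the manifold, and the orbit map sends trajectories to trajectories with the same control. The trajectory of $u$ in this group is an infinite geodesic, since a shorter arc in the group would give a shorter arc in the manifold.
\end{proof}

This covers left-invariant Riemannian and sub-Riemannian metrics on nilpotent Lie groups, as well as nilpotent approximations at singular points.

\section{Proof of the main theorem}\label{sec:proof}

Throughout this section $q:I\to G$ is a fixed infinite geodesic.

\subsection{A smallest subgroup near the geodesic}

Consider the connected Lie subgroups $S\subset G$ such that
$$
\sup_{t\in I}d(q(t),S)<\infty .
$$
The group $G$ is one of them. Fix such a subgroup $S=\exp\s$ of the least dimension. It is closed and simply connected, and it is nontrivial because $q$ is unbounded. Fix $R_0>0$ and points $n(t)\in S$ with
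$$
d(n(t),q(t))\le R_0,\qquad t\in I.
$$
No regularity of $n(t)$ is needed.

Let $\s_1=\s$, $\s_{j+1}=[\s,\s_j]$ and $S_j=\exp\s_j$. Let $A=\s/\s_2$ and $m=\dim A\ge1$. Denote by $p:S\to A$ the natural homomorphism, whose kernel is $S_2$, and put
$$
a(t)=p(n(t)).
$$
The function $a$ is bounded on bounded intervals.

\begin{lemma}\label{lem:min}
A linear functional $\psi$ on $A$ that is bounded on $a(I)$ is zero.
\end{lemma}

\begin{proof}
Suppose that $\psi\ne0$. Then $S'=\ker(\psi\circ p)$ is a connected subgroup of codimension one in $S$. Choose $\xi\in\s$ with $\psi(p(\exp\xi))=1$. The points $n(t)\exp(-\psi(a(t))\xi)$ belong to $S'$ and stay at bounded distance from $n(t)$. This contradicts the choice of $S$.
\end{proof}

\begin{lemma}\label{lem:small}
Let $J\subset I$ be a bounded interval, $b\in A$ and $\eps>0$. There are times $t_0,\dots,t_{m+1}\in I\setminus J$ and numbers $\tau_0,\dots,\tau_{m+1}\in[-\eps,\eps]$ such that
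$$
\sum_i\tau_i=0,\qquad\sum_i\tau_i\,a(t_i)=b .
$$
\end{lemma}

\begin{proof}
Fix $t_0\in I\setminus J$. By Lemma~\ref{lem:min}, the convex hull of the vectors $\pm(a(t)-a(t_0))$, $t\in I\setminus J$, lies in no half-space. Hence it is all of $A$. By Carath\'eodory's theorem,
$$
b/\eps=\sum_{i=1}^{m+1}c_i\,(a(t_i)-a(t_0)),\qquad\sum_{i=1}^{m+1}|c_i|=1 .
$$
Put $\tau_i=\eps c_i$ for $i\ge1$, and $\tau_0=-\sum_{i\ge1}\tau_i$.
\end{proof}

\subsection{Commutators give no shortcuts}

For $g\in G$ and $t\le t'$ in $I$, put
$$
D(g;t,t')=d(q(t),g\,q(t'))-(t'-t).
$$
We call $g$ a {\em shortcut} if $D(g;t,t')<0$ for some $t\le t'$. Since $q$ is an infinite geodesic, $\Id$ is not a shortcut.

For $w\in G$ and $T\in I$, write $w^T=q(T)\,w\,q(T)^{-1}$. Then
\begin{align}
D(g\,w^T;t,T)&\le D(g;t,t')+\rho(w)\qquad\text{if }T\ge t',\label{ins+}\\
D(w^Tg;T,t')&\le D(g;t,t')+\rho(w)\qquad\text{if }T\le t.\label{ins-}
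\end{align}
For~\eqref{ins+}, apply the triangle inequality to the points $q(t)$, $gq(t')$, $gq(T)$, $gq(T)w$. For~\eqref{ins-}, note that $d(q(T),w^Tgq(t'))=d(q(T)w^{-1},gq(t'))$, and use the points $q(T)w^{-1}$, $q(T)$, $q(t)$, $gq(t')$. Geometrically, a path from $\Id$ to $w$ has been inserted at the time $T$.

\begin{proposition}\label{prop:short}
The group $S_2$ contains no shortcut.
\end{proposition}

\begin{proof}
Let $j\ge2$, let $g\in S_j$ be a shortcut, and let $\xi\in\s$, $\eta\in\s_{j-1}$. We claim that the coset $g\exp([\xi,\eta])\,S_{j+1}$ contains a shortcut.

Let $D(g;t,t')=-\delta<0$. Apply Lemma~\ref{lem:small} with $J=[t,t']$, with $b$ equal to the class of $\xi$, and with a small $\eps$. Put
$$
k_i=n(t_i)^{-1}q(t_i),\qquad w_i=k_i^{-1}\exp(\tau_i\eta)\,k_i,\qquad i=0,\dots,m+1 .
$$
The points $k_i$ lie in the compact ball $\{\rho\le R_0\}$. So $\sum\rho(w_i)<\delta$ if $\eps$ is small enough, wherever the times $t_i$ are. Moreover,
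$$
w_i^{t_i}=n(t_i)\exp(\tau_i\eta)\,n(t_i)^{-1}=\exp\bigl(\tau_i\Ad_{n(t_i)}\eta\bigr)\in S .
$$
Use~\eqref{ins+} for the times $t_i>t'$ in increasing order, and~\eqref{ins-} for the times $t_i<t$ in decreasing order. We obtain a shortcut $g'$ that is a product of $g$ and of all the $w_i^{t_i}$, in some order.

We compute this product in $S/S_{j+1}$. The subspace $\s_j/\s_{j+1}$ is central in $\s/\s_{j+1}$. Since $[\s_2,\s_{j-1}]\subset\s_{j+1}$, the bracket $[c,\eta]\in\s_j/\s_{j+1}$ is well defined for $c\in A$, and
$$
\Ad_{n(t_i)}\eta\equiv\eta+[a(t_i),\eta]\pmod{\s_{j+1}} .
$$
Thus all the factors commute modulo $S_{j+1}$, and
$$
g'\equiv g\exp\Bigl(\sum_i\tau_i\eta+\Bigl[\sum_i\tau_ia(t_i),\eta\Bigr]\Bigr)\equiv g\exp[\xi,\eta]\pmod{S_{j+1}} .
$$
This proves the claim.

The element $-\log g\in\s_j$ is a finite sum of brackets $[\xi,\eta]$ as above. Applying the claim once for each of them, we pass from a shortcut in $S_j$ to a shortcut in $S_{j+1}$. As $S$ is nilpotent, a shortcut in $S_2$ would make $\Id$ a shortcut.
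\end{proof}

\begin{corollary}\label{cor:lower}
If $t\le t'$, $h\in S$ and $p(h)=a(t')-a(t)$, then
$$
\rho(h)\ge t'-t-2R_0 .
$$
\end{corollary}

\begin{proof}
We have $n(t)h=g\,n(t')$ for some $g\in S_2$. Hence
$$
\rho(h)=d(n(t),g\,n(t'))\ge d(q(t),g\,q(t'))-2R_0\ge t'-t-2R_0 .\qedhere
$$
\end{proof}

\subsection{Stable seminorms}

For $R\ge R_0$ let $N_R=\{g\in G\mid d(g,S)\le R\}$. This set is invariant under left translations by $S$. It contains every path of length at most $R$ that starts or ends in $S$. For $b\in A$, define
$$
\ell_R(b)=\inf\{\text{lengths of horizontal paths in $N_R$ from $\Id$ to $p^{-1}(b)$}\}.
$$
Paths can be translated by $S$, concatenated and reversed. Therefore
$$
\ell_R(b+b')\le\ell_R(b)+\ell_R(b'),\qquad\ell_R(-b)=\ell_R(b).
$$
Further,
\begin{equation}\label{lrho}
\ell_R(p(h))\le\rho(h)\qquad\text{if }h\in S,\ \rho(h)\le R .
\end{equation}
Since $p$ is open, $\ell_R(b)\to0$ as $b\to0$. By subadditivity, $\ell_R$ is finite and is bounded on bounded sets. The limit
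$$
\|b\|_R=\lim_{k\to\infty}\frac{\ell_R(kb)}k\le\ell_R(b)
$$
exists. It is subadditive, even, continuous, and homogeneous with respect to positive rational factors. So it is a seminorm on $A$.

The next lemma adapts Burago's theorem~\cite{burago} to our setting. The splitting of an interval used in its proof is that of Hobby and Rice~\cite{hobby}.

\begin{lemma}\label{lem:burago}
For each $R\ge R_0$ there is $C_R$ such that $\ell_R(b)\le\|b\|_R+C_R$ for all $b\in A$.
\end{lemma}

\begin{proof}
Let $\sigma:[0,\Lambda]\to N_R$ be a unit speed path from $\Id$ to a point of $p^{-1}(2b)$. Choose $\nu(t)\in S$ with $d(\nu(t),\sigma(t))\le R$, and with $\nu=\sigma$ at $t=0,\Lambda$. Going from $\nu(t)$ to $\sigma(t)$, then along $\sigma$, then to $\nu(t')$, we get
$$
\ell_R\bigl(p(\nu(t'))-p(\nu(t))\bigr)\le t'-t+2R,\qquad t\le t'.
$$
Let $\alpha:[0,\Lambda]\to A$ be the piecewise linear interpolation of $p\circ\nu$ on a partition with steps at most $1$. The difference $\alpha(t)-p(\nu(t))$ lies in the convex hull of the compact set $p(S\cap\{\rho\le2R+1\})$. Hence there is a constant $C$, independent of $b$ and $\sigma$, such that
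\begin{equation}\label{alpha}
\ell_R(\alpha(t')-\alpha(t))\le t'-t+C,\qquad t\le t'.
\end{equation}

For a point $\omega$ of the unit sphere in $\R^{m+1}$, cut $[0,\Lambda]$ into consecutive intervals of lengths $\Lambda\omega_0^2,\dots,\Lambda\omega_m^2$. Let $\Delta_i$ be the increment of $\alpha$ on the $i$-th interval. The map
$$
\omega\mapsto\sum_i\operatorname{sign}(\omega_i)\,\Delta_i\in A\cong\R^m
$$
is continuous and odd. By the Borsuk--Ulam theorem it vanishes at some $\omega$. Since $\sum\Delta_i=2b$, the increments with $\omega_i>0$ add up to $b$, and so do those with $\omega_i<0$. One of these two families of intervals has total length at most $\Lambda/2$. By~\eqref{alpha}, $\ell_R(b)\le\Lambda/2+(m+1)C$. Thus
$$
\ell_R(b)\le\tfrac12\ell_R(2b)+(m+1)C .
$$
Iteration gives $\ell_R(b)\le2^{-k}\ell_R(2^kb)+2(m+1)C$. Now let $k\to\infty$.
\end{proof}

\subsection{Construction of the calibration}

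\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix $R\ge R_0$. For all $t\le t'$ in $I$,
\begin{equation}\label{two}
t'-t-2R_0-C_R\ \le\ \|a(t')-a(t)\|_R\ \le\ t'-t+2R_0 .
\end{equation}
The lower bound follows from Corollary~\ref{cor:lower} and Lemma~\ref{lem:burago}. For the upper bound, go from $n(t)$ to $q(t)$, then along $q$, then to $n(t')$.

Let $[t_-,t_+]\subset I$. By the Hahn--Banach theorem there is a linear functional $\phi$ on $A$ with
$$
|\phi|\le\|\cdot\|_R,\qquad\phi\bigl(a(t_+)-a(t_-)\bigr)=\|a(t_+)-a(t_-)\|_R .
$$
Let $[t,t']\subset[t_-,t_+]$. Use the lower bound in~\eqref{two} on $[t_-,t_+]$, and the upper bound on $[t_-,t]$, $[t,t']$ and $[t',t_+]$. This gives
$$
\bigl|\phi(a(t')-a(t))-(t'-t)\bigr|\le6R_0+C_R .
$$
The functionals with $|\phi|\le\|\cdot\|_R$ form a compact set. Let $[t_-,t_+]$ exhaust $I$ and pass to a subsequence. We obtain a functional $\phi_R$ such that
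$$
|\phi_R|\le\|\cdot\|_R,\qquad\sup_{t\in I}|\phi_R(a(t))-t|<\infty .
$$

Now we use the minimality of $S$ for the second time. For any $R,R'\ge R_0$, the difference $\phi_R-\phi_{R'}$ is bounded on $a(I)$. By Lemma~\ref{lem:min}, {\em the functional $\phi=\phi_R$ does not depend on $R$.}

Given $h\in S$, take $R\ge\max(R_0,\rho(h))$. By~\eqref{lrho}, $|\phi(p(h))|\le\rho(h)$. Apply this to $h=\exp(T\xi)$, $\xi\in\s$, and let $T\to\infty$:
$$
|\phi(p(\exp\xi))|\le\frac{\rho(\exp T\xi)}T=\rho\Bigl(\exp\Bigl(\xi_1+\frac{\xi_2}T+\dots+\frac{\xi_r}{T^{r-1}}\Bigr)\Bigr)\longrightarrow|\xi_1| .
$$
So the linear functional $\xi\mapsto\phi(p(\exp\xi))$ on $\s$ depends only on $\xi_1$. By the Hahn--Banach theorem there is a functional $\theta$ on $L_1$, of norm at most $1$, such that $\phi\circ p=\theta\circ x$ on $S$.

Since $|x(n(t))-x(t)|\le R_0$, the function $t-\theta(x(t))$ is bounded on $I$. Its derivative $1-\theta(u(t))$ is nonnegative, so~\eqref{excess} holds. As $I$ is unbounded, the norm of $\theta$ must equal $1$.
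\end{proof}

\section{Rays in jet groups}\label{sec:jet}

From now on all norms are Euclidean.

\subsection{A sufficient condition}

Let $J^{k,m}$ be the Carnot group of rank $m+1$ and step $k+1$ with the coordinates $y\in\R$ and $z=z_0,z_1,\dots,z_k\in\R^m$, in which horizontal curves and their length are given by
$$
dz_j=y^j\,dz,\quad j=1,\dots,k,\qquad ds^2=dy^2+|dz|^2 .
$$
A curve $(y,z)$ lifts to a minimizer in $J^{k,m}$ exactly when it is shortest among the curves with the same endpoints and the same moments $\int y^j\,dz$, $j\le k$. Let $e_1$ be the first basis vector of $\R^m$.

The calibration in the next proof is the one used in~\cite{bm}.

\begin{proposition}\label{prop:tail}
Let $P=(P_1,\dots,P_m):\R\to\R^m$ be a polynomial of degree at most $k$, with $P(0)=e_1$ and $|P(y)|<1$ for $0<|y|\le y_0$. Consider a solution of
$$
\dot z=P(y),\qquad\dot y=-\sqrt{1-|P(y)|^2},\qquad0<y(0)\le y_0 .
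$$
Suppose that $\int_0^\infty(y^j+1-P_1(y))\,dt<\infty$ for some even $j$ with $2\le j\le k$. Then for large $T$ its restriction to $[T,\infty)$ lifts to a ray in $J^{k,m}$.
\end{proposition}

\begin{proof}
Since $1-|P(y)|^2=O(y^2)$, the function $y(t)$ stays positive and decreases to $0$. Put $\eps=\int_T^\infty(y^j+1-P_1(y))\,dt$ and $\zeta=\langle z,e_1\rangle$.

Let $\sigma$ be a curve of length at most $T'-T$, with the same endpoints and moments as our curve on $[T,T']$. Let $M=\max_\sigma|y|$. We have
$$
\int_\sigma(ds-d\zeta)\le\eps,\qquad\int_\sigma y^j\,d\zeta\le\eps,\qquad ds-d\zeta\ge0 .
$$
Therefore
$$
\frac{M^{j+1}-y(T)^{j+1}}{j+1}\le\int_\sigma y^j\,ds\le\eps(1+M^j).
$$
If $T$ is large, this forces $M\le y_0$, whatever $T'$ and $\sigma$ are.

In the strip $|y|\le y_0$, the form $\langle P(y),dz\rangle-\sqrt{1-|P(y)|^2}\,dy$ has norm $1$. Its integral depends only on the endpoints and the moments, so along $\sigma$ it equals $T'-T$. Hence $\sigma$ has length at least $T'-T$.
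\end{proof}

\subsection{Sharpness of the main theorem}

\begin{theorem}\label{th:sharp}
For each integer $n\ge3$, the rank $3$ group $J^{4n-2,2}$ contains a ray such that, as $t\to\infty$,
$$
|u(t)-v|\asymp t^{-\frac n{2n-2}},\qquad\operatorname{dist}(x(t),\R v)\asymp t^{\frac{n-2}{2n-2}} .
$$
Thus neither the exponent $2$ in~\eqref{L2} nor the exponent $1/2$ in Corollary~\ref{cor:blow} can be replaced by a smaller number valid for all Carnot groups.
\end{theorem}

\begin{proof}
Take $P(y)=(1-\frac12y^{2n}-y^{4n-2},\ y^n)$. Then
$$
1-|P(y)|^2=2y^{4n-2}+O(y^{4n}),
$$
so $-\dot y\asymp y^{2n-1}$ and $y\asymp t^{-1/(2n-2)}$. The functions $y^{2n}$ and $1-P_1(y)$ are integrable in $t$, and Proposition~\ref{prop:tail} applies with $j=2n$. The asymptotic direction is $v=e_1$. The leading term of $u-v$ is $P_2(y)=y^n$, which gives both estimates.
\end{proof}

\section{The $(2,3,5,8)$-problem}\label{sec:2358}

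Now let $G$ be the free Carnot group of rank 2 and step 4. In the notation of~\cite{sachkov}, the fields $X_1,X_2$ are orthonormal, and the nonzero brackets are
\begin{gather*}
[X_1,X_2]=X_3,\qquad[X_1,X_3]=X_4,\qquad[X_2,X_3]=X_5,\\
[X_1,X_4]=X_6,\qquad[X_1,X_5]=[X_2,X_4]=X_7,\qquad[X_2,X_5]=X_8 .
\end{gather*}
Orthogonal maps of $L_1$ extend to isometric automorphisms of $G$. So optimality of the lift of a plane curve does not depend on the choice of Cartesian coordinates in the plane.

\subsection{Reduction to a five-dimensional group}

The quotient of $L$ by the ideal $\spann(X_4,X_6,X_7)$ is the Lie algebra of $J^{3,1}$, with $z=x_1$ and $y=x_2$. Optimality always passes from a quotient to the group, and in~\cite{sachkov} this is used to bound the cut time from below. For infinite geodesics there is a converse.

\begin{lemma}\label{lem:quot}
Let $q$ be an infinite geodesic in any Carnot group. Let $W$ and $Z$ be elements of its Lie algebra such that $Z$ is central and $T^{-1}\Ad_{q(T)}W\to Z$ as $T\to+\infty$. Then the projection of $q$ to the quotient by $\exp(\R Z)$ is an infinite geodesic.
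\end{lemma}

\begin{proof}
Otherwise $D(\exp(cZ);t,t')=-\delta<0$ for some $c\in\R$ and $t\le t'$. Apply~\eqref{ins+} with $w=\exp(-cW/T)$. As $T\to\infty$, we have $\rho(w)\to0$ and $g_T=\exp(cZ)\,w^T\to\Id$. Hence
$$
d(q(t),q(T))\le d(q(t),g_T^{-1}q(t))+d(q(t),g_Tq(T))\le T-t-\delta+o(1),
$$
a contradiction.
\end{proof}

\begin{proposition}\label{prop:red}
A plane curve lifts to a ray (a metric line) in $G$ if and only if, after a rotation, it lifts to a ray (a metric line) in $J^{3,1}$ with the asymptotic direction $v=X_1$.
\end{proposition}

\begin{proof}
Only necessity needs a proof. Rotate so that $v=X_1$. By Corollary~\ref{cor:blow}, $x_1(T)/T\to1$ and $x_2(T)^2/T\to0$. The algebra $[L,L]$ is Abelian, so $\Ad_q$ acts on it as $\exp\operatorname{ad}(x_1X_1+x_2X_2)$:
\begin{align*}
\Ad_qX_4&=X_4+x_1X_6+x_2X_7,\\
\Ad_qX_5&=X_5+x_1X_7+x_2X_8,\\
\Ad_qX_3&\equiv X_3+x_1X_4+x_2X_5+\tfrac12x_2^2X_8\pmod{X_6,X_7}.
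\end{align*}
Apply Lemma~\ref{lem:quot} three times, in successive quotients, with $(W,Z)=(X_4,X_6)$, $(X_5,X_7)$ and $(X_3,X_4)$. In the last step $X_4$ is central modulo $X_6,X_7$.
\end{proof}

\subsection{Geodesics that are optimal on a half-line}

We call a unit speed plane curve, defined for $t\ge0$, a {\em separatrix} if in some Cartesian coordinates $(z,y)$ it satisfies
\begin{equation}\label{sep}
\dot z=F(y),\qquad\ddot y=-F(y)F'(y),\qquad y>0,\qquad\lim_{t\to\infty}y(t)=0,
\end{equation}
where $F(y)=1-\alpha y^2-\beta y^3$. Since $\dot y^2=1-F(y)^2$, there are two cases:
\begin{itemize}
\item[$(1)$] $\alpha>0$, a {\em hyperbolic} separatrix, for which $y(t)$ decays exponentially;
\item[$(2)$] $\alpha=0$ and $\beta>0$, a {\em degenerate} separatrix.
\end{itemize}
The signed curvature of the curve is $-F'(y)$. For $\beta=0$ the curve is a part of Euler's solitary elastica.

\begin{lemma}\label{lem:cubic}
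A degenerate separatrix does not lift to a ray in $J^{3,1}$.
\end{lemma}

\begin{proof}
A tail of the curve is a graph $y=f(z)$, where $f$ strictly decreases and $f,f'\to0$ at infinity. Its curvature is $3\beta f^2$. So $f$ is a critical point, with respect to compactly supported variations, of
$$
\mathcal A(f)=\int\bigl(\sqrt{1+f'^2}+\beta f^3\bigr)\,dz .
$$
We shall decrease $\mathcal A$ by a compactly supported variation that keeps the moments $\int f^jdz$, $j=1,2,3$. Such a variation decreases the length.

Fix a compact interval $J$ inside the domain of $f$. The functions $1,f,f^2$ are linearly independent on $J$. So there are smooth $\psi_1,\psi_2,\psi_3$ supported in $J$ for which the matrix $(\int f^{j-1}\psi_i\,dz)$ is invertible. By the inverse function theorem, for any small $\mu\in\R^3$ a variation $\sum c_i\psi_i$ with $|c|=O(|\mu|)$ changes the moments by $-\mu$. Since $f$ is critical, it changes $\mathcal A$ by $O(|\mu|^2)$.

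Choose $\chi\in C_c^\infty(\R)$ with $\int\chi=0$ and $\int\chi^3<0$. Multiplying $\chi$ by a large positive constant, we achieve
$$
\kappa=\int\bigl(\tfrac12\chi'^2+\beta\chi^3\bigr)\,dz<0 .
$$
Add to $f$ the function $\eps^2\chi(\eps(z-z_*))$. As $z_*\to\infty$ with $\eps$ fixed, the change $\mu$ of the moments tends to
$$
\Bigl(0,\ \eps^3\!\int\chi^2,\ \eps^5\!\int\chi^3\Bigr),
$$
and the change of $\mathcal A$ tends to a limit that is at most $\kappa\eps^5$. Take $z_*$ so large that the support of this variation misses $J$, that $|\mu|\le2\eps^3\int\chi^2+\eps^5|\int\chi^3|$, and that the change of $\mathcal A$ is at most $\kappa\eps^5/2$. Then restore the moments on $J$. The total change of $\mathcal A$ is at most $\kappa\eps^5/2+O(\eps^6)$, which is negative for small $\eps$.
\end{proof}

For $F=1-y^3$, the solution of~\eqref{sep} extends to a homoclinic geodesic on $\R$, whose control tends to $X_1$ at both ends. By Lemma~\ref{lem:cubic} it is not a metric line in $J^{3,1}$. So equality of the two limits is not sufficient for optimality.

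\begin{theorem}\label{th:2358}
In the $(2,3,5,8)$-problem:
\begin{itemize}
\item[$(1)$] every ray projects to a straight half-line or to a hyperbolic separatrix;
\item[$(2)$] the lift of every hyperbolic separatrix is optimal on $[T,\infty)$ for large $T$.
\end{itemize}
\end{theorem}

\begin{proof}
(1) By Proposition~\ref{prop:red}, we may consider a ray in $J^{3,1}$ with $\dot z-1\in L^2$ and $\dot y\in L^2$. If $y$ is constant, the ray is straight. Assume that $y$ is not constant, and apply the Pontryagin maximum principle on $[0,T]$ for large $T$.

The momenta $p_j$ conjugate to $z_j$ are constant. The Hamiltonians of the two horizontal fields are $F(y)=\sum_{j=0}^3p_jy^j$ and the momentum $p_y$. In the abnormal case both vanish along the extremal and $F$ is a nonzero polynomial, so $y$ would be constant. Hence the extremal is normal:
$$
\dot z=F(y),\qquad\ddot y=-F(y)F'(y),\qquad\dot y^2+F(y)^2=1 .
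$$
The first equation determines $F$ from any arc on which $y$ is not constant. So the same $F$ serves for all $T$.

If $F$ were constant, then $\dot y$ would be a nonzero constant, contrary to $\dot y\in L^2$. So $F$ is not constant, and $y$ is bounded because $|F(y)|\le1$. A bounded solution of this system with one degree of freedom is periodic or tends to an equilibrium. The condition $\dot y\in L^2$ excludes the first case. Thus $y\to y_\infty$, where $F(y_\infty)=1$ because $\dot z-1\in L^2$, and consequently $F'(y_\infty)=0$.

By uniqueness of solutions, $y$ never equals $y_\infty$. After a translation and a reflection of $y$, which preserve optimality in $J^{3,1}$, we get~\eqref{sep}. By Lemma~\ref{lem:cubic} the separatrix is hyperbolic.

(2) For large $t$ we have $\dot y=-\sqrt{1-F(y)^2}$, and $y$ decays exponentially. Proposition~\ref{prop:tail} with $m=1$, $k=3$, $j=2$ gives a ray in $J^{3,1}$, and its lift to $G$ is a ray.
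\end{proof}

\subsection{Cut time of abnormal and normal geodesics}

Let $h_i$ be the Hamiltonian of $X_i$. Along any extremal starting at $\Id$, the equations of the maximum principle~\cite{sachkov} give $h_3(t)=B(x(t))$, where
$$
B(x)=h_3+h_4x_1+h_5x_2+\tfrac12\bigl(h_6x_1^2+2h_7x_1x_2+h_8x_2^2\bigr)
$$
and the coefficients are taken at $t=0$. For a non-constant abnormal extremal, $B\not\equiv0$ and $B(x(t))=0$. For a unit speed normal extremal, $B(x(t))$ is the curvature of the plane curve.

By~\cite[Corollary~1]{sachkov}, the co-adjoint orbit is 4-dimensional exactly when the matrix with the rows $(h_4,h_5)$, $(h_6,h_7)$, $(h_7,h_8)$ has rank 2. This means that $B$ is not constant along any family of parallel lines. These orbits include all those on which chaotic behaviour was observed in~\cite{sachkov}.

\begin{corollary}\label{cor:cut}
In the $(2,3,5,8)$-problem, let $q:[0,\infty)\to G$ be a unit speed extremal trajectory that is not straight. Suppose that it is abnormal, or that it is normal with a 4-dimensional co-adjoint orbit. Then its cut time is finite.
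\end{corollary}

\begin{proof}
Otherwise $q$ is a ray, and by Theorem~\ref{th:2358} it projects to a hyperbolic separatrix.

No nonzero polynomial vanishes on such a curve. Indeed, write the polynomial as $y^j(Q_0(z)+yQ_1(z,y))$ with $Q_0\not\equiv0$. Since $z\sim t$ and $y>0$ decays exponentially, it is nonzero for large $t$.

In the abnormal case, the nonzero polynomial $B$ vanishes on the curve. In the normal case, comparison of curvatures shows that one of the polynomials $B\pm F'(y)$ vanishes on it. This polynomial is nonzero because $B$ is not a function of $y$ alone. Both cases are contradictory.
\end{proof}

Among the non-degenerate abnormal conics, the hyperbola is the delicate case. Ellipses and parabolas are excluded directly by~\eqref{L2}, and they are also within reach of the methods of~\cite{hl_blow}. A half-branch of a hyperbola lies in a strip and satisfies~\eqref{L2}. Nevertheless its lift loses optimality.

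\section{Conclusion}\label{sec:concl}

The following questions are not settled here.
\begin{enumerate}
\item
Does the control of a ray in an arbitrary sub-Riemannian Carnot group converge to $v$ pointwise, after a change on a null set? We have proved~\eqref{L2} in general, and pointwise convergence in the $(2,3,5,8)$-problem.
\item
Which hyperbolic separatrices, extended to the whole real line, lift to metric lines? Proposition~\ref{prop:red} reduces this to the integrable group $J^{3,1}$.
\item
What are the values of the cut time along the abnormal conics? Corollary~\ref{cor:cut} shows only that they are finite.
\end{enumerate}

\end{document}
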